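# Approximating k-Median with Prescribed Cluster Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic constant factor approximation algorithm for metric k-median and k-means with prescribed cluster sizes $s_1,\dots,s_k$. The number of clusters and their sizes are arbitrary, and clusters may share a facility. For every fixed $\varepsilon>0$, the algorithm runs in polynomial time and returns $k$ clusters, the $i$th of size between $\lfloor(1-\varepsilon)s_i\rfloor$ and $\lceil(1+\varepsilon)s_i\rceil$. Their cost is at most $(1/\varepsilon)^{O(1)}$ times the optimum for the exact sizes. Without relaxing the sizes, no finite factor is possible unless P = NP. The guarantee extends to every constraint on the sorted list of sizes that is given by a finite automaton.

Earlier constant factor algorithms tie capacities to facilities, impose the same bound on all clusters, or take time exponential in $k$. Our algorithm rests on a structural fact. From the metric alone, one can compute polynomially many scheduling instances that together determine, up to the above errors, the cost of every list of sizes.

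## 1 Introduction

We study k-median with *prescribed sizes*. We are given a set $C$ of $n$ clients, a set $F$ of facilities, and a metric $d$ on $C\cup F$, in which points may coincide. For a fixed integer $p\ge1$, a cluster $S\subseteq C$ costs $\min_{i\in F}\sum_{j\in S}d(j,i)^p$. Thus $p=1$ is k-median and $p=2$ is k-means. Two clusters may use the same facility. (If $C\subseteq F$, each cluster can use one of its own members, at a loss of $2^p$.) Given positive integers $s_1,\dots,s_k$ with sum $n$, we seek a cheapest partition of $C$ into clusters of these sizes.

More generally, a *profile* is a non-decreasing sequence of positive integers with sum $n$. The input may include an explicit nondeterministic finite automaton over $\{1,\dots,n\}$, and we seek a cheapest clustering whose profile it accepts. Automata of polynomial size can prescribe one profile, or give lower and upper bounds on the $i$th smallest cluster for every $i$. They can also restrict the sizes to a given set, bound $\sum_i s_i^2$, or bound the ratio between the largest and smallest clusters.

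Chuzhoy and Rabani [7] gave a constant factor approximation for k-median with non-uniform capacities, with constant capacity violation. They motivated it by clustering, where $k$ is firm and the capacities are estimates of cluster sizes. The violation has since been reduced to $1+\varepsilon$ [4, 9, 8], and constant factors are also known for a uniform lower bound [1]. In the model of [7], however, a capacity belongs to a location. A size estimate usually says that there is a cluster of about this size, without saying where, and it bounds the size from both sides.

For such constraints there are heuristics [3, 14], coresets [16, 15], and algorithms exponential in $k$ [10, 12]. We know of no published polynomial time constant factor approximation for arbitrary prescribed sizes, even if the sizes may be off by a constant factor. The closest work is by Chakrabarty, Krishnaswamy and Kumar [5], who treat the k-center objective with upper bounds only. With shared facilities, they obtain factor $\tilde O(1/\varepsilon)$ with violation $2+\varepsilon$, and factor $O(\log n/\varepsilon)$ with violation $1+\varepsilon$.

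As observed in [5], such problems contain scheduling. Take the numbers of a 3-Partition instance as the sizes, and create a distant group of coinciding clients, with a facility, for each triple to be formed. It is then NP-hard to decide whether the optimum is zero. They also show that no convex description of the feasible capacity vectors is accurate to within a factor of $1.001$, which blocks their linear programming approach.

We obtain an $O(\varepsilon^{-18p-8})$-approximation for every automaton constraint. Each size is within $1\pm\varepsilon$ of its value in an accepted profile, up to rounding to an integer. The running time is polynomial for fixed $\varepsilon$, with an exponent that grows quickly with $1/\varepsilon$. Neither dependence is optimized. The result does not cover capacities that are attached to facilities.

The proof has two main parts. First, we build a list of scheduling instances, called plans, without looking at the size constraint. There are $O_\varepsilon(\log n)$ types of ways to coarsen a clustering, and a plan buys the cheapest operations of each type within a guessed budget. An exchange argument shows that these simulate the operations of any clustering with a suitably smaller budget. Second, a solution to a plan may scatter a cluster over distant dense regions. We turn all scattered clusters into real ones, without letting the errors of the $\log n$ size scales add up.

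We borrow several tools. The dynamic program follows the schemes for related machines [13, 2]. Guessing budgets for logarithmically many classes is as in [6], and grouping around disjoint balls is as in [17]. Reducing to scheduling, and charging some clients to their neighbors, both appear in [5]. Relating the cuts of a hierarchical partition to the growth of balls is familiar from [11].

## 2 Preliminaries

We use clients as centers, which loses a factor of $2^{O(p)}$. Indeed, replacing a cluster's facility by the member nearest to it at most doubles each distance. Conversely, if $j$ is served by a client $c$, then the facility nearest to $c$ is within $2d(j,c)+d(j,F)$ of $j$, and $\sum_j d(j,F)^p\le OPT$.

We assume that $1/\varepsilon$ is an integer, large in terms of $p$. We prove a size deviation of $O(\varepsilon)$, and rescale $\varepsilon$ at the end. Constants in $O(\cdot)$ depend only on $p$. Put
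$$\delta=12\varepsilon,\qquad K_1=8/\varepsilon^2,\qquad K_2=64K_1/\varepsilon,\qquad K=K_2^2,\qquad L=12K .$$
Let $B(j,r)$ be the set of clients within distance $r$ of $j$, and let $\mu_j(r)=|B(j,r)|$. Powers of two are always at least 1.

An *item* has a size and a *grain*, which is a power of two no smaller than the size. An entry $s$ of a profile is a *real* item of size $s$, whose grain is the least such power. Its *rounded size* is $\lceil(1+\varepsilon)^t\rceil$, for the largest integer $t$ with $(1+\varepsilon)^t\le s$. A *receiver* has a lower bound, an upper bound that is at least as large, and a *limit*. It accepts the items whose grain is at most its limit.

**Claim 1.** A set of items can be assigned fractionally to receivers that accept them, with all loads within their bounds, if and only if the following hold for every power of two $t$.

- (H1) The lower bounds of the receivers with limit below $t$ sum to at most the total size of the items with grain below $t$.
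- (H2) The total size of the items with grain at least $t$ is at most the sum of the upper bounds of the receivers with limit at least $t$.

In this case we can find in polynomial time such an assignment, and also an integral one in which each receiver misses its bounds by at most its limit.

**Proof:** The neighborhoods are nested. Hence (H1) is Hall's condition for meeting the lower bounds, and (H2) is Hall's condition for placing all items within the upper bounds. Start with a flow that meets the lower bounds exactly, and augment it to a maximum flow. No load decreases.

To round, lay the items along a line in order of grain. Lay the receivers along the same line in order of limit, with lengths equal to their fractional loads. By (H2), applied to these loads, each item overlaps only receivers that accept it. Give each item to the first receiver it overlaps. A receiver gains part of at most one item and loses part of at most one. □

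A *port* is a receiver with an associated client $j$ and radius $\rho$, and its limit is $\mu_j(\rho)/K_1$. A *plan* consists of disjoint sets of clients, called *bins*, and of ports, as follows.

1. Every client outside the bins has one *main* port, with bounds $[1-\delta,1+\delta]$ or $[0,1+\delta]$. In the second case the client is *optional*, and it has a probability distribution on the ball $B(j,\rho)$ of this port. These distributions together put at most $\varepsilon$ on any client.
2. All other ports are *reserve* ports. Their lower bounds are 0, and their upper bounds sum to at most $\delta$ at each client.

The *price* of a plan is the sum of $|x|\operatorname{diam}(x)^p$ over its bins $x$, plus the sum over its ports of $\rho^p$ times the upper bound.

A profile *fits* a plan if its items can be placed as follows. For each power of two $s\le 2n$ we may add one *dummy* item, with grain $s$ and integer size at most $s$. Some real items are put *whole* into bins, and a whole item in $x$ must have grain greater than $\varepsilon|x|$. All other items are *sand*. Sand is assigned fractionally to ports and bins that accept it, where the limit of a bin $x$ is $\varepsilon|x|$. Every port's load must be within its bounds. Every bin $x$ must have load in $(1\pm\delta)|x|$, counting whole items at their rounded sizes.

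## 3 Plans

This section constructs the list of plans in three phases. Only the metric on $C$ is used.

### Phase 1.

Scale the smallest positive distance, if there is one, to 1. Put $\Delta_0=0$ and $\Delta_i=L^{i-1}$ for $i\ge1$. Let $\mathcal P_0=\mathcal P_1$ be the partition of $C$ into sets of coinciding clients. For $i\ge1$, call $B(j,\Delta_i)$ *prominent* if $\mu_j(\Delta_{i+1})<K\mu_j(\Delta_i)$. Obtain $\mathcal P_{i+1}$ from $\mathcal P_i$ by uniting, for every such ball, all the parts that meet it. Stop at the least $h\ge2$ with $\Delta_{h-1}\ge\operatorname{diam}(C)$. Then $\mathcal P_h=\{C\}$.

**Claim 2.** The parts of $\mathcal P_i$ have diameter at most $\Delta_i$.

**Proof:** Assume this for some $i\ge1$, and put $\Delta=\Delta_i$. A new part comes from a connected family of prominent balls, where two balls are adjacent if they meet a common old part. Adjacent centers are within $3\Delta$, and every client of the new part is within $2\Delta$ of a center.

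Suppose that some center is at distance at least $6(K-1)\Delta$ from a center $c_0$. A path between them contains centers $c_0,\dots,c_{K-1}$ with $6t\Delta\le d(c_0,c_t)<(6t+3)\Delta$. Their $K$ balls are disjoint, and all lie within $12K\Delta=\Delta_{i+1}$ of each $c_t$. So the smallest of them is not prominent, a contradiction. The diameter is therefore at most $6(K-1)\Delta+4\Delta\le\Delta_{i+1}$. □

The parts form a tree, whose nodes of *level* $i$ are the parts of $\mathcal P_i$. Equal sets at different levels are different nodes. A node counts as both above and below itself. For a node $v$ of level $i$, let $v^+$ be its parent, and put
$$\Delta(v)=\Delta_i,\qquad w(v)=|v|\Delta_{i+1}^p,\qquad \nu(v)=|\{q\in C: d(q,v)\le2\Delta_i\}| .$$
The function $\nu$ does not decrease towards the root. For $j\in v$ we have $\mu_j(3\Delta(v))\ge\nu(v)\ge|v|$. The sum of $w$ over the nodes below $v$ is at most $2w(v)$. For a function $\eta\ge0$ on the nodes, let $\bar\eta(z)$ be its sum over the nodes above $z$.

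**Claim 3.** If $Z$ is a family of disjoint nodes with $\bar\eta(z)>\gamma$ for all $z\in Z$, then
$$\sum_{z\in Z}|z|\Delta(z)^p\le\frac1\gamma\sum_y\eta(y)|y|\Delta(y)^p .$$

**Proof:** Multiply the term of $z$ by $\bar\eta(z)/\gamma$ and change the order of summation. The members of $Z$ below $y$ have total size at most $|y|$, and each has $\Delta(z)\le\Delta(y)$. □

### Phase 2.

Let $[m]$ be the least integer power of $1+1/K_2$ that is at least $m$. The *class* of a node is $[v]=[\,|v|\,]$, and its *key* is $\kappa(v)=\max\{[v],[\nu(v)/K_2]\}$.

- A node is *compact* if $\nu(v)\le K_2[v]$, that is, if $\kappa(v)=[v]$. Otherwise it is *diffuse*.
- A node other than the root is *heavy* if $\nu(v^+)\le K_2[v]$. Otherwise it is *light*.
- A node is *branching* if it is compact, is not a leaf, and has no child of its own class.

A heavy node and its parent are compact, and so is the root. In particular, diffuse nodes are light. The definitions also give
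$$\nu(v^+)\ge K_2\kappa(v)/2\ \text{ for light }v,\qquad \nu(v)\ge K_2\kappa(v)/2\ \text{ for diffuse }v. \tag{1}$$

We define two kinds of *operations*. An operation at $v$ has price $w(v)$.

- Every light node has a *lift*. Its type records the key and whether the node is compact.
- Every branching node $z$ has a *merge*. Its type records the key, the value $[\nu(z)]$, and the multiset of classes of the heavy children of $z$.

Order the types by decreasing key. For a given key, the compact lifts come first, then the merges, and then the diffuse lifts.

**Claim 4.** (a) A compact node that is neither a leaf nor branching has exactly one heavy child, which is of its own class. (b) The number $T$ of types is $O_\varepsilon(\log n)$. (c) The type of an operation at a proper ancestor of $v$ never comes after the type of an operation at $v$.

**Proof:** (a) A child of $z$ of class $[z]$ is heavy because $z$ is compact. Any other child has size below $|z|/(K_2+1)$. Its class is below $|z|/K_2$, so it is light.

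(b) There are $O(K_2\log n)$ keys. A branching node $z$ has at most $2K_2$ heavy children. Their classes and $[\nu(z)]$ are all within a factor $2K_2$ of $[z]$.

(c) Keys do not decrease towards the root, so suppose that $v$ and its proper ancestor $y$ have the same key $\kappa$. If $v$ were compact and light, then $\nu(y)\ge\nu(v^+)>K_2\kappa$, which is impossible. If $v$ is branching, then $[v]=[y]=\kappa$. So $y$ is compact and not branching, and it can only have a compact lift. If $v$ is diffuse, its type is the last one with this key. □

Guess a power of two $G\le4\sum_vw(v)$. Guess also *budgets* $\beta_\tau\ge0$, one for each type, that are multiples of $G/T$ and sum to at most $2G$. Put $\Lambda=2/\varepsilon+3$.

Process the types in order. For type $\tau$, list its operations that have price at most $\beta_\tau$ and whose nodes are not below an already selected node. Sort them by non-decreasing level, and take the longest prefix of total price at most $\Lambda\beta_\tau$. *Select* the maximal nodes of this prefix for their operations. By Claim 4(c), all the selected nodes are disjoint.

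### Phase 3.

Let $\eta(z)$ be the fraction of $z$ that lies in children selected for a lift. Call $z$ *split* if it is not a leaf, is not below a selected node, and has $\bar\eta(z)\le\varepsilon$. Ancestors of split nodes are split. The maximal nodes that are not split are called *cells*, and they partition $C$. A cell selected for a lift is a *rider*. The other cells are *ordinary*.

An ordinary cell $x$ with $\nu(x)\le8K_1|x|$ becomes a bin. The clients of any other ordinary cell $x$ get main ports of radius $3\Delta(x)$, and are not optional. The clients of a rider $v$ are optional, with radius $3\Delta(v^+)$ and the uniform distribution on $v^+$. Since $\bar\eta\le\varepsilon$ on split nodes, these distributions put at most $\varepsilon$ on any client.

It remains to choose the reserve ports. For a power of two $s\le n/K_1$, let $r_j(s)$ be the least $r$ with $\mu_j(r)\ge K_1s$. Guess a non-increasing sequence $(V_s)$, indexed by these $s$, whose entries are zero or powers of two at most $n$. Solve the following linear program, and drop the guess if it is infeasible:
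$$\begin{array}{lll}\text{minimize}&\sum_{j,s}\xi_{js}\,r_j(s)^p&\\ \text{s.t.}&\sum_s\xi_{js}\le\delta&\forall j\\ &\sum_j\sum_{s'\ge s}\xi_{js'}\ge4V_s&\forall s\\ &\xi\ge0.&\end{array}\tag{R}$$
Give client $j$ a reserve port of radius $r_j(s)$ and upper bound $\xi_{js}$ for each $s$.

**Lemma 5.** For fixed $\varepsilon$, the plans for all guesses can be listed in polynomial time. The price of each is at most $O(\varepsilon^{-2})\sum_\tau\beta_\tau$ plus the value of (R).

**Proof:** The tree has polynomial size, and there are polynomially many values of $G$. For each there are at most $2^{3T}$ budget vectors. There are $2^{O(\log n)}$ monotone sequences $(V_s)$.

The selected nodes have total price at most $\Lambda\sum_\tau\beta_\tau$. A cell that is not selected is either a leaf, where $\Delta=0$, or has $\bar\eta>\varepsilon$. Apply Claim 3 to the latter cells, noting that $\sum_y\eta(y)|y|\Delta(y)^p$ is the price of the selected lifts. □

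## 4 Fitting a Clustering

Fix any clustering, with centers $c_S\in C$ and cost $\Phi$. We show that its profile fits a cheap plan on the list. Everything in this section belongs to the analysis.

### Pieces.

For a cluster $S$, let $R_S$ be the $\lceil(1-\varepsilon)|S|\rceil$th smallest distance from $c_S$ to a member. The members within $R_S$ of $c_S$ form its *core*. More than $\varepsilon|S|$ members are at distance at least $R_S$, so $\sum_S|S|R_S^p\le\Phi/\varepsilon$.

For $j\in S$, let $i_j$ be the least index with $\Delta_{i_j}\ge\max\{R_S,d(j,c_S)\}$. Put $\ell_j=0$ if $i_j=0$, and $\ell_j=i_j+1$ otherwise. Then $\Delta_{\ell_j}\le L^2\max\{R_S,d(j,c_S)\}$. Call $j$ *near* if $B(c_S,\Delta_{i_j})$ lies in one part of $\mathcal P_{\ell_j}$, and *far* otherwise.

If $S$ has far clients, let $f_S$ be their least $\ell_j$. The ball of a far client is not prominent, so
$$\mu_{c_S}(\Delta_{f_S})\ge K(1-\varepsilon)|S| . \tag{2}$$

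The clients of a core are all near or all far. We replace each $S$ by a set $\hat S$, and *release* some of the clusters. If the core of $S$ is far, release $S$ and put $\hat S=S$.

For each grain $s$, sort the other clusters of that grain that have far clients by non-increasing $f_S$. Each has at most $\varepsilon s$ far clients. Cut the sequence into batches, closing a batch as soon as it has $\varepsilon s$ far clients. Release the last cluster $S$ of each closed batch. Raise $\ell_j$ to $\max\{\ell_j,f_S\}$ for all $j\in S$, and let $\hat S$ consist of $S$ and all far clients of the batch. The far clients of the unfinished batch form the dummy of grain $s$.

For a cluster that is not released, $\hat S$ is its set of near clients. In all cases,
$$(1-\varepsilon)|S|\le|\hat S|\le(1+4\varepsilon)|S| . \tag{3}$$

We now divide $C$ into *pieces*, each with the grain of its cluster or dummy. If $S$ is not released, then $\hat S$ is one piece, called a *block*. Its *home* is the node containing its core, at the level $\ell_j$ of the core clients. Every other client $j$ is a *loose* piece, whose home is the node of level $\ell_j$ containing $j$.

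The *bundle* of a node is the set of pieces whose homes are below it. A node $v$ is *dead* if more than $\varepsilon|v|$ of its clients have $\ell_j$ greater than the level of $v$. Otherwise it is *alive*. The root is alive. Put $W=\sum_j\Delta_{\ell_j}^p$.

**Claim 6.** (a) $W=O(L^{2p}\Phi/\varepsilon)$, and the sum over all pieces of size times $\Delta(\text{home})^p$ is at most $W$.

(b) The bundle of $v$ has size at most $|v|/(1-\varepsilon)$. If $v$ is alive, it has size at least $(1-\varepsilon)|v|$.

(c) In the bundle of $v$, a loose piece has grain at most $4\nu(v)/K$. A block has grain at most $4|v|$, and at most four times its own size. In particular, all grains are at most $4\kappa(v)$.

**Proof:** (a) Before raising the levels, $W\le L^{2p}(1+1/\varepsilon)\Phi$. A closed batch adds at most $s\Delta_{f_S}^p$. Charge this to its far clients. There are at least $\varepsilon s$ of them, they lie outside their cores, and each has $\ell_j\ge f_S$. So the total increase is at most $L^{2p}\Phi/\varepsilon$. Finally, $\ell_j$ is never below the level of the home of $j$'s piece.

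(b) The loose pieces of the bundle and the cores of its blocks are disjoint subsets of $v$. This gives the upper bound. Conversely, let $j\in v$ have $\ell_j$ at most the level of $v$. If $j$ is loose, it is in the bundle. If $j$ is in a block, it is near, so its node of level $\ell_j$ contains the core. Thus the block is in the bundle.

(c) Let a loose client $j$ come from a cluster $S$ of grain $s$. Then $\ell_j\ge f_S$ and $d(j,c_S)\le\Delta_{\ell_j}$. By (2), its home has $\nu\ge Ks/4$. The grain of a block is below $2|S|$, which is at most four times the size of its core. □

### Budgets.

Let $\eta^*(y)$ be the total size of the pieces with home $y$, divided by $|y|$. A node $z$ is *crowded* if it is not a leaf and $\overline{\eta^*}(z)>1/K_2$. Let $X$ consist of all nodes below a dead node, below the parent of a dead heavy node, or below a crowded node.

The nodes of $X$ are *needy*, except for those maximal nodes of $X$ that are alive and compact. We use three consequences of this definition.

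- A node that is not needy is alive.
- Every proper descendant of a node of $X$ is needy.
- A needy maximal node of $X$ is light.

*Mark* the lifts of the needy light nodes and the merges of the branching nodes in $X$.

**Claim 7.** The marked operations have total price $W^*=O(K_2L^pW/\varepsilon)$.

**Proof:** The sum of $w$ over the dead nodes is at most $\varepsilon^{-1}\sum_j\sum_{i<\ell_j}\Delta_{i+1}^p\le2W/\varepsilon$. For heavy $v$ we have $w(v^+)\le2K_2L^pw(v)$. By Claims 3 and 6(a), the sum of $w$ over the maximal crowded nodes is at most $K_2L^pW$. All the operations below a node $z$ together have price at most $4w(z)$. □

If $W^*=0$, choose zero budgets. Otherwise choose $W^*\le G<2W^*$, and let $\beta_\tau$ be the marked price of type $\tau$, rounded up to a multiple of $G/T$. This is one of the guesses, and $\sum_\tau\beta_\tau\le4W^*$. Consider the selection and the cells that it produces.

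A node is *spare* if it was selected for an unmarked operation. A marked operation is *pending* if, just after its type is processed, its node is not below a selected node.

**Claim 8.** For each type, the nodes of the pending operations have total size at most $\varepsilon$ times the total size of the spare nodes.

**Proof:** Pending operations were on the list but not in the prefix. Suppose that there is one, and let $\pi$ be the price per client of the first omitted operation. The pending nodes have total size at most $\beta_\tau/\pi$.

The prefix has price greater than $(\Lambda-1)\beta_\tau$, and its maximal nodes carry at least half of this. Removing the marked ones leaves price at least $(\Lambda-3)\beta_\tau/2=\beta_\tau/\varepsilon$. Their price per client is at most $\pi$, so their total size is at least $\beta_\tau/(\varepsilon\pi)$. □

### Exchanges.

Call a node *exposed* if it is split or is an ordinary cell. The lift of an exposed needy light node is pending, because a node's lift is processed before its merge. The merge of a split branching node in $X$ is also pending. Within a type of compact nodes, sizes differ by a factor of at most $1+1/K_2$. So by Claim 8, each pending operation of such a type can be given its own spare node of that type, called its *partner*.

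Descend from the root, stopping at the first node that is a cell or belongs to $X$. These *top* nodes partition $C$. Initially each top node holds its own bundle. The remaining pieces have homes at split nodes outside $X$, and we *set them aside*.

Spare nodes are not needy, so each lies in a cell that is not needy. Such a cell is a top node. Whatever a spare node gives or receives is taken from or added to this cell. To *spread* pieces over some nodes means to divide each piece among them in proportion to their sizes. Apply the following rules.

1. Every exposed needy top node sets its bundle aside. Such a node is light.
2. Every exposed needy node that is compact and light takes the bundle of the partner of its lift. For each compact lift type, the bundles of the other spare nodes are spread over all spare nodes of that type.
3. For each diffuse lift type, the bundles of the spare nodes are spread over these nodes and the needy ordinary cells of that type.
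4. Process the compact split nodes $z\in X$ from the top down.
   - If $z$ is not branching, it passes what it holds to its heavy child.
   - If $z$ is branching, it passes what it holds to the partner $z'$ of its merge. Match the heavy children of $z$ and $z'$ by class. Each heavy child of $z$ takes the bundle of its match. The rest of the original bundle of $z'$ is set aside.

Call a piece *fine for $v$* if its grain is at most $8\nu(v)/K_2$. It is then fine for all ancestors of $v$.

**Claim 9.** All pieces that are not set aside end up in cells. An ordinary cell $x$ holds a total in $(1\pm7\varepsilon)|x|$. Everything it holds is either fine for $x$ or an undivided block of grain at most $8|x|$. A rider $v$ holds at most $(1+2\varepsilon)|v|$, all of it fine for $v^+$.

**Proof:** We first check that every exposed compact node $v\in X$ comes to hold the bundle of one alive compact node of its class. If $v$ is not needy, this is its own bundle. If it is needy and light, rule 2 applies. If it is needy and heavy, then its parent is a compact split node of $X$, and rule 4 applies by induction and Claim 4(a). Here the heavy children of $z'$ are alive because $z'\notin X$.

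Thus rule 4 is well defined, and it empties the compact split nodes. Diffuse split nodes receive nothing, and those that are top nodes are emptied by rule 1.

By Claim 6, a bundle handed in this way to a node $v$ of the same class has size in $(1\pm2\varepsilon)|v|$. Its blocks have grain at most $8|v|$. Its loose pieces have grain at most $4K_2[v]/K\le8|v|/K_2$, so they are fine for $v$.

By Claim 8, a node $v$ over which pieces are spread receives between $(1-3\varepsilon)|v|$ and $(1+2\varepsilon)|v|$. These pieces have grain at most $4\kappa(v)$. By (1), they are fine for $v^+$, and they are fine for $v$ if $v$ is diffuse.

This settles the needy ordinary cells and the spare riders. A needy rider holds its own bundle or nothing, and Claim 6 and (1) apply.

An ordinary cell $x$ that is not needy starts with a total in $(1\pm2\varepsilon)|x|$. It changes only at disjoint spare nodes $v$ below it, by at most $5\varepsilon|v|$ each. If such a $v$ was selected for a lift, then $v\ne x$, so pieces that are fine for $v^+$ are fine for $x$. □

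The pieces set aside are undivided. Let $V_s$ be the total size of those of grain at least $s$, rounded down to a power of two if it is not zero.

**Claim 10.** All pieces set aside have grain at most $n/K_1$. For this $(V_s)$, the program (R) is feasible and has value $O(W+W^*/\varepsilon)$.

**Proof:** We charge the pieces to clients. If a piece of grain $s$ is fine for a node $y$, then $K_1s\le\nu(y)$, and so $r_j(s)\le3\Delta(y)$ for all $j\in y$.

*Case 1: The piece was set aside at the start.* Its home $y$ is not crowded, so it is fine for $y$ by Claim 6(c). Charge it uniformly to $y$. Each client is charged at most $1/K_2$ in this case, and the total cost is at most $3^pW$.

*Case 2: The piece was set aside by rule 1.* Charge it uniformly to the clients of the spare nodes of the top node's lift type. By (1), it is fine for the parent of each of these nodes.

*Case 3: The piece was set aside at $z'$ by rule 4.* Either its home is $z'$, which is not crowded, or it is in the bundle of a light child of $z'$, which has size below $\nu(z')/K_2$. By Claim 6(c), its grain is at most $4\nu(z')/K_2$. The type records $[\nu(z')]$, so the piece is fine for every spare node of that type. Charge it uniformly to their clients.

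In Cases 2 and 3, a pending operation accounts for at most twice the size of its node. By Claim 8, each client of a spare node is charged at most $2\varepsilon$. The cost is at most $3^p$ times the price of the selected nodes, which is at most $4\Lambda W^*$.

No client is charged more than $3\varepsilon$ in all. Multiplying the charges by 4 gives a solution of (R). □

**Lemma 11.** The profile of any clustering of cost $\Phi$ fits a plan on the list whose price is $O(\varepsilon^{-18p-7})\Phi$.

**Proof:** Take the plan given by the above budgets and $(V_s)$. The price bound follows from Lemma 5 and Claims 6, 7 and 10, since $K_2=O(\varepsilon^{-3})$ and $L=O(\varepsilon^{-6})$.

Let the item of $S$ follow the pieces of $\hat S$, scaled by $|S|/|\hat S|$. By (3), this factor is between $1-4\varepsilon$ and $1+2\varepsilon$. The dummies follow their pieces without scaling.

A piece that is fine for a bin $x$ has grain at most $64K_1|x|/K_2=\varepsilon|x|$. So anything of larger grain in $x$ is an undivided block, and we make it a whole item. Everything else is sand.

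Divide the contents of every other cell evenly among its main ports. These ports accept fine pieces. In an ordinary cell $x$ that is not a bin they also accept the blocks, because $8|x|<\nu(x)/K_1$. By Claim 9, all loads respect the tolerance $\delta=12\varepsilon$, even after scaling and rounding.

Finally, the scaled pieces set aside with grain at least $s$ total at most $4V_s$. By Claim 1, the reserve ports can take them. □

## 5 k-Median

We now turn a plan into a clustering, again in three phases.

### Phase 1.

**Claim 12.** For fixed $\varepsilon$, we can decide in polynomial time whether some accepted profile fits a given plan, and if so find the profile and a fitting.

**Proof:** Suppose that the whole items of a bin $x$ have total rounded size $y\le(1+\delta)|x|$. Then $x$ is a receiver for sand, with bounds $\max\{0,(1-\delta)|x|-y\}$ and $(1+\delta)|x|-y$. It remains to check (H1) and (H2).

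We describe a nondeterministic procedure. It first guesses the total size of the sand and the sum of the bins' upper bounds. Then, for $t=1,2,4,\dots$ up to the first value above $4n$, it does the following.

1. For each bin with $\varepsilon|x|<t$ not yet treated, guess the rounded sizes of its whole items. Record them as owed, using one counter for each rounded size. Add the bin's two bounds to running sums.
2. Check (H1) and (H2) for $t$, using the running sums and the guessed totals. The contributions of the ports are known in advance.
3. Guess the real items of grain $t$ one at a time, in non-decreasing order, and feed them to the automaton. Each either settles an owed item of its rounded size or is added to a running sum of sand. If $t\le2n$, guess the dummy of grain $t$ and add it to the sand.

At the end, it checks that the automaton accepts, that the real sizes sum to $n$, that nothing is owed, and that the guessed totals are correct. By Claim 1, the accepting runs produce exactly the accepted profiles that fit.

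In round $t$, no owed size exceeds $2t/\varepsilon$. An owed size of at most $t/4$ can no longer be settled, so the procedure rejects if there is one. Thus only $O(\varepsilon^{-1}\log(1/\varepsilon))$ counters are in use. All stored numbers are multiples of $\varepsilon$ of magnitude $O(n)$. The procedure therefore has polynomially many configurations, and graph search finds an accepting run. Claim 1 then gives the assignment of the sand. □

### Phase 2.

Fix a fitting. In this phase we delete the dummies and give every real sand item a single center. Let $\sigma_x$ be the amount of sand in bin $x$. Both $\sigma_x$ and the loads of the ports include the dummies.

A port $(j,\rho)$ has *rank* $b$ if $2^b\le\mu_j(\rho)<2^{b+1}$. Scan the loaded ports of each rank by non-decreasing radius. A port becomes a *leader* if its ball is disjoint from the balls of all earlier leaders of that rank. Otherwise it joins the *group* of an earlier leader of that rank whose ball it meets.

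For a group $g$, let $c_g$, $\rho_g$ and $H_g$ be the leader's client, radius and ball, and let $m_g$ be the total load. The client of a member of radius $\rho$ is within $3\rho$ of all of $H_g$.

We will let $g$ accept only grains up to $\varepsilon m_g$, although it may now hold much larger ones. Say that a group of rank $b$ *straddles* $t$ if $\varepsilon m_g<t\le2^{b+1}/K_1$. The balls $H_g$ of one rank are disjoint. Hence for every client $q$,
$$\sum_{g\text{ straddles }t,\ q\in H_g}\frac{m_g}{|H_g|}\ \le\ \frac t\varepsilon\sum_{b:\,2^b\ge K_1t/2}2^{-b}\ \le\ \frac4{\varepsilon K_1}=\frac\varepsilon2 . \tag{4}$$
So at any one threshold, the trouble is small. The next two constructions deal with all thresholds at once.

*Offers.* Each client $q$ goes through the groups with $q\in H_g$ by non-decreasing $m_g$. It offers to take over an amount $y_{gq}$ from $g$. This amount is as large as possible subject to $y_{gq}\le m_g/|H_g|$ and $\sum_gy_{gq}\le\varepsilon$. Put $y_g=\sum_qy_{gq}\le m_g$.

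*Quarries.* Let $M_s$ be the total size of the real sand of grain $s$. If it is positive, it exceeds $s/2$. Let $\Pi_s$ be the sum over groups of $\rho_g^p$ times the amount of this sand in $g$. A group is *cheap for $s$* if it holds some of this sand and $\rho_g^p\le\Pi_s/(\varepsilon M_s)$. The other groups hold at most $\varepsilon M_s$ of it.

Process the grains with $M_s>0$ in decreasing order. For grain $s$, repeatedly find a cheap group $g$ such that at least half of $H_g$ is in no quarry. Make $s/\varepsilon$ of these unused clients into a *quarry* of grain $s$, with center $c_g$. There are enough of them, since $|H_g|\ge K_1s/2$. Stop when there are $\lceil M_s/s\rceil$ quarries of grain $s$, in which case $s$ is *complete*, or when no such group exists.

Define new receivers as follows.

| Receiver | Limit | Lower bound | Upper bound |
|---|---|---|---|
| bin $x$ | $\varepsilon\lvert x\rvert$ | $\max\{0,\sigma_x-2\varepsilon\lvert x\rvert\}$ | $(1+2\varepsilon)\sigma_x$ |
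| group $g$ | $\varepsilon m_g$ | $\max\{0,m_g-y_g-2\varepsilon m_g\}$ | $(1+2\varepsilon)m_g$ |
| quarry of grain $s$ | $s$ | $0$ | $3s$ |

**Claim 13.** These receivers and the real sand satisfy (H1).

**Proof:** The groups with $\varepsilon m_g<t$ come first in every client's order. By (4), each client $q$ offers them in total at least the left side of (4). Summing over $q$, their $y_g$ add up to at least the total load of the groups that straddle $t$.

A group with $\varepsilon m_g<t$ that does not straddle $t$ holds only grains below $t$. So does a bin with limit below $t$. Therefore
$$\sum_{\varepsilon|x|<t}\sigma_x+\sum_{\varepsilon m_g<t}(m_g-y_g)\ \le\ \text{the total size of the sand of grain below }t, \tag{5}$$
where the right side includes the dummies.

Consider the receivers with limit below $t$ and a positive lower bound. If there are none, (H1) is trivial. Otherwise let $\gamma$ be their largest limit, and apply (5) at the least power of two greater than $\gamma$, which is at most $t$. The dummies contribute at most $2\gamma$. This is the amount subtracted in the lower bound of a receiver with limit $\gamma$. □

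**Claim 14.** These receivers and the real sand satisfy (H2).

**Proof:** Fix $t$, and let $Q$ be the union of the quarries of grain at least $t$. Their grains sum to $\varepsilon|Q|$, and their upper bounds sum to $3\varepsilon|Q|$. The complete grains $s\ge t$ satisfy $\sum_s M_s\le\varepsilon|Q|$.

Let $g$ be cheap for an incomplete grain $s\ge t$, and suppose that $\varepsilon m_g<t$. Then $g$ straddles $t$, and more than half of $H_g$ lies in $Q$. Summing (4) over $q\in Q$ shows that all such groups have total load at most $\varepsilon|Q|$. Hence
$$(1-\varepsilon)\sum_{s\ge t\text{ incomplete}}M_s\ \le\ \sum_{\varepsilon|x|\ge t}\sigma_x+\sum_{\varepsilon m_g\ge t}m_g+\varepsilon|Q| .$$
Divide by $1-\varepsilon$ and add the complete grains. □

Assign the real sand integrally by Claim 1. Every real item now belongs to one bin, group or quarry. Its center is, respectively, any client of the bin, the client $c_g$, or the center of the quarry. The items of a bin $x$ have total size $(1\pm O(\varepsilon))|x|$, and those of a quarry of grain $s$ have total size at most $4s$. The total size $A_g$ in a group satisfies
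$$m_g-y_g-3\varepsilon m_g\le A_g\le(1+3\varepsilon)m_g .$$
So we can choose $\theta_g\in[0,1]$ with $A_g+\theta_gy_g\in(1\pm3\varepsilon)m_g$.

### Phase 3.

**Lemma 15.** There is a fractional assignment of the clients to these centers in which item $i$ receives $(1\pm O(\varepsilon))s_i$. Its cost is $O(1/\varepsilon)$ times the price of the plan.

**Proof:** We define weighted arcs from clients to items and to clients.

- A client of a bin or quarry $Y$ sends $s_i/|Y|$ to each item $i$ of $Y$.
- For each port of load $\lambda$ in a group $g$, its client sends $\lambda s_i/m_g$ to each item $i$ of $g$. It also sends $\lambda\theta_gy_{gq}/m_g$ to each $q\in H_g$.
- An optional client whose main port has load $\lambda<1$ sends $1-\lambda$ according to its distribution.

Item $i$ receives exactly $s_i$, and every client receives at most $2\varepsilon$. Every client sends $1\pm O(\varepsilon)$, of which reserve ports and quarries account for only $O(\varepsilon)$.

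Let $J$ be the sum over all arcs of the weight times the $p$th power of the length. Apart from the quarries, this is at most a constant times the price. There are at most $2M_s/s$ quarries of grain $s$, and each contributes at most $4s\,\Pi_s/(\varepsilon M_s)$. A leader has the least radius in its group, so $\sum_s\Pi_s$ is at most the price. Thus $J$ is $O(1/\varepsilon)$ times the price.

Start one unit of mass at each client. Let mass follow the outgoing arcs, in proportion to their weights, until it reaches an item. Every client sends at least $1/2$, so by induction the mass at any client after $t$ steps is at most $(4\varepsilon)^t$. Hence all the mass is absorbed, and the total passing through any client is between $1$ and $1+8\varepsilon$. Every arc therefore carries $1\pm O(\varepsilon)$ times its weight. This gives the bound on the loads.

For a path with step lengths $d_1,d_2,\dots$ we have $(\sum_td_t)^p\le\sum_t2^{tp}d_t^p$. In step $t$, an arc carries at most $2(4\varepsilon)^{t-1}$ times its weight. The cost is at most $2J\sum_{t\ge1}2^{tp}(4\varepsilon)^{t-1}=O(J)$. □

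Round the load bounds of Lemma 15 outward to integers. A minimum cost flow then gives an integral assignment of no greater cost. If a cluster is empty, some other cluster exceeds its target, because the targets sum to $n$. Move one client from that cluster to the empty one, and let it keep its center. This does not increase the cost or violate a bound.

The algorithm runs these three phases on every plan and returns the cheapest clustering found. Apply Lemma 11 to an optimal clustering, and rescale $\varepsilon$. We obtain our main result.

**Theorem 16.** Fix an integer $p\ge1$ and $\varepsilon\in(0,1)$. There is a deterministic polynomial time algorithm with the following guarantee. It is given a metric instance, in which clusters may share facilities, and an automaton that accepts at least one profile. It returns an accepted profile $(s_1,\dots,s_k)$ and a partition of $C$ into non-empty clusters $S_1,\dots,S_k$ with
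$$\lfloor(1-\varepsilon)s_i\rfloor\le|S_i|\le\lceil(1+\varepsilon)s_i\rceil\qquad\text{for all }i .$$
The cost is at most $O(\varepsilon^{-18p-8})$ times that of the cheapest clustering with an accepted profile. In particular, this holds for any prescribed sizes $s_1,\dots,s_k$.

**Corollary 17.** Let $1\le a_i\le b_i$, for $i=1,\dots,k$, be feasible size bounds. For fixed $p$ and $\varepsilon$, we can find clusters with $\lfloor(1-\varepsilon)a_i\rfloor\le|S_i|\le\lceil(1+\varepsilon)b_i\rceil$, at cost $O(\varepsilon^{-18p-8})$ times the optimum for the exact bounds. The time is polynomial if the intervals can be ordered so that both $(a_i)$ and $(b_i)$ are non-decreasing. For arbitrary intervals it is quasi-polynomial.

**Proof:** In the first case, a profile is feasible exactly when $a_i\le s_i\le b_i$ for all $i$, and an automaton with $k+1$ states checks this.

In general, enlarge each interval to the union of the ranges $[(1+\varepsilon)^t,(1+\varepsilon)^{t+1})$ that it meets. Feasibility now depends only on the number of sizes in each range, and it can be tested by matching. An automaton with $n^{O(\log n/\varepsilon)}$ states keeps these counts. Apply Theorem 16 and rescale $\varepsilon$. □
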